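\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Parisi formula for multi-bath spin glasses with unordered temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-bath spin glass the disorder consists of independent layers, which are averaged one after another, each with its own exponent. The limiting free energy was known for one layer, and for exponents that increase from the outermost layer to the spins. We compute it for every finite sequence of nonnegative exponents. The result holds in any constant external field for Ising mixed $p$-spin models whose covariance functions are nonnegative, in particular for the Sherrington-Kirkpatrick model. The limit is a max-min of the Parisi functional over order parameters that need not be monotone. Each ascent of the exponents carries a probability measure that is minimized, and each descent carries a single overlap that is maximized. The proof uses the convexity of the Parisi functional on all bounded real order parameters.
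\end{abstract}

\section{Introduction and main results}

The free energy of the Sherrington-Kirkpatrick (SK) model is given by the Parisi formula \cite{Gue,Tal06}, whose main term is the following functional. Let $\phi$ be a smooth convex function on $\R^d$ with bounded derivatives of all positive orders. For a real step function $a$ on an interval $[0,T]$, solve
\begin{equation}\label{pde}
\partial_t\Phi+\frac12\bigl(\Delta\Phi+a(t)|\nabla\Phi|^2\bigr)=0,\qquad \Phi(T,\cdot)=\phi
\end{equation}
by the Hopf-Cole transformation, and put $P_{\phi,x}(a)=\Phi(0,x)$. This functional is Lipschitz in $L^1$ (see Proposition \ref{dual}), so it extends to all bounded measurable $a$. In the Parisi formula, $\phi=\log 2\cosh$ and $a$ is a distribution function.

Panchenko \cite{Pan} asked whether $P_{\phi,x}$ is convex in $a$, and proved convexity between ordered pairs of order parameters. Chen \cite{Chen13} extended this result by a maximum principle. Auffinger and Chen \cite{AC} then obtained strict convexity by stochastic control; see also \cite{JT}. Later Chen \cite{Chen23} treated constant $a$ of either sign in every dimension. The control argument does not use that $a$ is monotone. This suggests looking for spin glasses whose free energy is governed by the Parisi functional outside the monotone class. We show that the multi-bath models are of this kind.

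Fix $r\geq1$ and $h\in\R$. Let $H_1,\dots,H_r$ be independent centered Gaussian processes on $\{-1,1\}^N$ with
$$
\e H_l(\sigma)H_l(\sigma')=N\xi_l\Bigl(\frac{\sigma\cdot\sigma'}{N}\Bigr),\qquad \xi_l(x)=\sum_{p\geq2}\beta_{l,p}^2x^p,
$$
where $0<\xi_l(2)<\infty$. Set $\Xi_0=0$ and $\Xi_l=\xi_1+\dots+\xi_l$. We assume
\begin{equation}\label{pos}
\Xi_l\geq0\ \mbox{ on }[-1,0],\qquad 1\leq l\leq r.
\end{equation}
This holds for the SK model, for all even mixtures, and whenever the $\Xi_l$ are convex on $[-1,1]$. Given exponents $m_1,\dots,m_r\geq0$, define
\begin{equation}\label{model}
X_r=\log\sum_{\sigma}\exp\Bigl(\sum_{l}H_l(\sigma)+h\sum_i\sigma_i\Bigr),\qquad
X_{l-1}=\frac1{m_l}\log\e_l\exp m_lX_l.
\end{equation}
Here $\e_l$ integrates $H_l$, and $X_{l-1}=\e_lX_l$ if $m_l=0$. The free energy is $F_N=X_0/N$.

The recursion \eqref{model} describes couplings that evolve on widely separated time scales, each layer in contact with its own heat bath \cite{CKM}. The exponent $m_l$ is the temperature of the spins divided by that of the $l$-th bath. Talagrand \cite{Tal07} solved the case $r=1$; see also \cite{CGKLM}. His answer is an infimum over measures for $m_1<1$ and a supremum over one number for $m_1>1$. Contucci and Mingione \cite{CM} solved the SK case with $0<m_1<\dots<m_r<1$, in which slower baths are hotter. That ordering gives a representation by Ruelle cascades, and it gives the same sign to all error terms in Guerra's interpolation. Both properties fail when ascents and descents are mixed, and we know of no earlier formula in that case.

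We now state our results. Put $m_{r+1}=1$ and
$$
w_l=m_{l+1}-m_l,\qquad \theta_l(q)=q\,\Xi_l'(q)-\Xi_l(q),\qquad T=\Xi_r'(1).
$$
Let $\mathcal D=\{l\leq r:w_l<0\}$ be the set of descents, and write $P=P_{\log2\cosh,h}$. For probability measures $\mu_1,\dots,\mu_r$ on $[0,1]$, define
\begin{align*}
a_\mu(t)&=m_1+\sum_{l=1}^rw_l\,\mu_l\bigl(\{q:\Xi_l'(q)\leq t\}\bigr),\qquad 0\leq t\leq T,\\
\mathcal P(\mu)&=P(a_\mu)-\frac12\theta_r(1)+\frac12\sum_{l=1}^rw_l\int\theta_l\,d\mu_l.
\end{align*}
No relation is imposed between the supports of the $\mu_l$. Thus $a_\mu$ need not be monotone, and it may take negative values.

\begin{theorem}\label{main}
Assume \eqref{pos}. For all $m_1,\dots,m_r\geq0$ and $h\in\R$,
\begin{equation}\label{formula}
\lim_{N\to\infty}F_N=\max_{(q_l)\in[0,1]^{\mathcal D}}\ \min_{(\mu_l)_{l\notin\mathcal D}}\ \mathcal P(\mu),
\end{equation}
where $\mu_l=\delta_{q_l}$ for $l\in\mathcal D$. At any optimizer, if $l<l'$ and $w_lw_{l'}\neq0$, then $\Xi_l'(q)\leq\Xi_{l'}'(q')$ for all $q\in\operatorname{supp}\mu_l$ and $q'\in\operatorname{supp}\mu_{l'}$.
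\end{theorem}

The optimal order parameter therefore performs the ascents and descents of $m_1,\dots,m_r,1$ in their given order, and each descent is a single jump.

The limit also has a form that treats ascents and descents alike. A \emph{trial} is a filtered probability space with a Brownian motion $(B_t,\F_t)_{t\leq T}$ and a random variable $\eta\in\{-1,1\}$, not necessarily $\F_T$-measurable. For a trial, set
\begin{gather*}
M_t=\e[\eta|\F_t],\qquad \Gamma(t)=\e M_t^2,\qquad \chi(t)=\int_0^t\Gamma(s)\,ds,\\
U_l(q)=\chi(\Xi_l'(q))-\theta_l(q),\qquad I_l=\max_{[0,1]}U_l,\\
e(\eta)=\e\,\eta(h+B_T)+\Ent(\eta|\F_T)+\frac12U_r(1),
\end{gather*}
where $\Ent(\cdot|\cdot)$ is the averaged conditional Shannon entropy.

\begin{theorem}\label{mart}
Under the assumptions of Theorem \ref{main},
$$
\lim_{N\to\infty}F_N=\mathcal V:=\sup_{\rm trials}\Bigl(e(\eta)-\frac12\sum_{l=1}^rw_lI_l\Bigr).
$$
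\end{theorem}

This form passes to a continuum of baths. It then evaluates the Parisi functional whose terminal condition is the free energy itself, viewed as a convex function of the couplings.

\begin{corollary}\label{cor}
Let $\xi$ be a mixture as above with $\xi\geq0$ on $[-1,0]$. Let $\phi_N$ be the logarithm of the partition function with mixture $\xi$ and field $h$, as a function of standard Gaussian coordinates of the disorder. For every bounded measurable $a:[0,1]\to[0,\infty)$,
$$
\lim_{N\to\infty}\frac1NP_{\phi_N,0}(a)=\sup_{\rm trials}\Bigl(e(\eta)+\frac12\int_0^1(a(s)-1)I'(s)\,ds\Bigr).
$$
Here $T$ and $e$ are defined with $\Xi_r=\xi$, and
$$
I(s)=\max_{0\leq q\leq1}\bigl(\chi(s\xi'(q))-sq\xi'(q)+s\xi(q)\bigr).
$$
\end{corollary}

\begin{example}\rm
For $r=1$, \eqref{formula} is the Parisi formula when $m_1=0$, and it covers both of Talagrand's regimes when $m_1>0$. For $r=2$ and exponents $(m,0)$ with $m>0$, it gives the exponential moments of the partially averaged free energy:
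\begin{align*}
\lim_{N\to\infty}\frac1{mN}\log\e_1\exp\bigl(m\,\e_2X_2\bigr)
=\max_q\min_\mu\Bigl(&P(a)-\frac m2\theta_1(q)\\
&-\frac12\theta_2(1)+\frac12\int\theta_2\,d\mu\Bigr),
\end{align*}
where $a(t)=m\mathbf 1_{\{t<\xi_1'(q)\}}+\mu(\{\Xi_2'\leq t\})$.
\end{example}

For the upper bound, we rewrite \eqref{model} exactly as a model with increasing exponents on a tree of replicas. A Ramsey argument reduces the overlap matrix of this tree to $r$ numbers, and we then interpolate. Interpolation on a tree of correlated Hamiltonians is due to Huang and Sellke \cite{HS}, who used it to reach the non-monotone functional of \cite{EMS} for the algorithmic threshold. Ramsey arguments for overlaps appear in \cite{GK}.

For the lower bound, we turn any trial into a configuration built from one orthogonal increment per bath. This follows the band decompositions of Subag \cite{Sub} and of Chen, Panchenko and Subag \cite{CPS}. On each band we use the Brascamp-Lieb argument of Aronow and Lopatto \cite{AL}, in the spirit of its developments in \cite{Ho,BCHIM}. We join the bands by a transportation inequality and Chatterjee's proof of disorder chaos \cite{Cha}. Martingale formulas like that of Theorem \ref{mart} were introduced by Mourrat \cite{Mou} and extended in \cite{CIM,BCHIM}, in settings where all weights are nonnegative.

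Assumption \eqref{pos} is used only for the upper bound. We do not treat negative exponents $m_l$.

\section{Proofs}

Filtrations satisfy the usual conditions, and $\phi^*$ denotes the convex conjugate of $\phi$. The main results rest on three propositions. The first extends the representation of \cite{Mou} to order parameters of arbitrary sign.

\begin{proposition}\label{dual}
For every bounded measurable $a:[0,T]\to\R$,
\begin{equation}\label{dualeq}
P_{\phi,x}(a)=\sup_\tau\Bigl(\e\bigl[\tau\cdot(x+B_T)-\phi^*(\tau)\bigr]+\frac12\int_0^Ta(t)\,\e|\tau_t|^2dt\Bigr).
\end{equation}
The supremum is over filtered spaces with a $d$-dimensional Brownian motion $B$ and bounded $\F_T$-measurable vectors $\tau$, and $\tau_t=\e[\tau|\F_t]$. In particular, $P_{\phi,x}$ is convex, and it is Lipschitz in $L^1$ with constant $\|\nabla\phi\|_\infty^2/2$.
\end{proposition}

\begin{proposition}\label{upper}
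If \eqref{pos} holds and all $m_l\geq0$, then $\limsup_NF_N\leq\mathcal V$.
\end{proposition}

\begin{proposition}\label{lower}
If all $m_l\geq0$, then $\liminf_NF_N\geq\mathcal V$.
\end{proposition}

We first record some notation and two consequences of Proposition \ref{dual}. For $t\in[0,T]$, put
$$
\Xi_l^*(t)=\max_{0\leq q\leq1}(tq-\Xi_l(q)),\qquad J_l(t)=\chi(t)-\Xi_l^*(t).
$$
Then $J_l(\Xi_l'(q))=U_l(q)$, and $J_l$ is nonincreasing after $\Xi_l'(1)$. Hence $\max J_l=I_l$. The derivative of $\Xi_l^*$ is the maximizing $q$, so for $l<l'$,
\begin{equation}\label{mono}
J_{l'}-J_l=\Xi_l^*-\Xi_{l'}^*\ \mbox{ is nondecreasing on }[0,T].
\end{equation}
This difference is strictly increasing on $[0,\Xi_l'(1)]$.

Let $\lambda_l$ be signed measures on $[0,T]$ of total masses $w_l$. Set
\begin{align*}
a_\lambda(t)&=m_1+\sum_l\lambda_l([0,t]),\\
\mathcal Q(\lambda)&=P(a_\lambda)-\frac12\theta_r(1)+\frac12\sum_l\int\Xi_l^*\,d\lambda_l.
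\end{align*}
If $\lambda_l$ is $w_l$ times the image of $\mu_l$ under $\Xi_l'$, then $\mathcal Q(\lambda)=\mathcal P(\mu)$. For $\phi=\log2\cosh$ we have $-\e\phi^*(M_T)=\Ent(\eta|\F_T)$. Also $\int a_\lambda\Gamma\,dt=\chi(T)-\sum_l\int\chi\,d\lambda_l$. Thus Proposition \ref{dual} gives
\begin{equation}\label{Q}
\mathcal Q(\lambda)=\sup_{\rm trials}\Bigl(e(\eta)-\frac12\sum_l\int J_l\,d\lambda_l\Bigr).
\end{equation}
The expression in parentheses depends on the trial only through the pair $(e,\chi)$. These pairs form a convex set, because two trials can be mixed by an $\F_0$-measurable coin. The expression is affine in $(e,\chi)$, and it is affine and weakly continuous in $\lambda$. By Fan's minimax theorem \cite{Fan}, the supremum in \eqref{Q} commutes with the minimum over any compact convex set of $\lambda$.

\begin{proof}[Proof of Theorems \ref{main} and \ref{mart}]
Theorem \ref{mart} is the combination of Propositions \ref{upper} and \ref{lower}. For each trial,
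$$
e-\frac12\sum_lw_lI_l=\max_{(q_l)_{l\in\mathcal D}}\ \min_{(\mu_l)_{l\notin\mathcal D}}\Bigl(e-\frac12\sum_lw_l\int U_l\,d\mu_l\Bigr).
$$
Take the supremum over trials and exchange it with the minimum. By \eqref{Q}, this gives \eqref{formula}. The extrema are attained since $\mathcal P$ is weakly continuous.

Now fix an optimizer. The functions $\chi$ are $1$-Lipschitz and $e$ is bounded above. So there is a limit $(e,\chi)$ of pairs coming from trials for which the minimum in the last display, at the given $(q_l)$, equals $\mathcal V$. The value of this pair at the given $\mu$ is at most $\mathcal P(\mu)=\mathcal V$. Hence $\mu_l$ is supported on the maximizers of $U_l$ when $w_l>0$. Since $e-\frac12\sum w_lI_l\leq\mathcal V$, the point $q_l$ maximizes $U_l$ when $w_l<0$. The strict form of \eqref{mono} now gives the ordering of the supports.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
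If $a=m_l$ on $[s_{l-1},s_l)$, apply Theorem \ref{mart} with $\xi_l=(s_l-s_{l-1})\xi$. Then $I_l=I(s_l)$, $I_0=0$, and
\begin{equation}\label{abel}
-\sum_lw_lI_l=\sum_lm_l(I_l-I_{l-1})-I_r,
\end{equation}
which gives the claim for step functions. Both sides are Lipschitz in $a\in L^1$, uniformly in $N$, because $|\nabla\phi_N|^2\leq N\xi(1)$ and $|I'|\leq\xi'(1)$.
\end{proof}

It remains to prove the three propositions.

\begin{proof}[Proof of Proposition \ref{dual}]
Only vectors with $|\tau|\leq\|\nabla\phi\|_\infty$ contribute to \eqref{dualeq}. Its right-hand side is therefore Lipschitz in $L^1$, and it suffices to treat step functions $a$. In that case $\Phi$ has bounded spatial derivatives of all positive orders. Given $\tau$, solve pathwise the Lipschitz equation
$$
Y_t=x+B_t+\frac12\int_0^ta(s)\bigl(\tau_s+\nabla\Phi(s,Y_s)\bigr)ds.
$$
It\^o's formula and \eqref{pde} give the first identity below, and conditioning gives the second:
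\begin{align*}
\e\phi(Y_T)&=\Phi(0,x)+\frac12\int_0^Ta(t)\,\e\,\tau_t\cdot\nabla\Phi(t,Y_t)\,dt,\\
\e\,\tau\cdot Y_T&=\e\,\tau\cdot(x+B_T)+\frac12\int_0^Ta(t)\,\e\,\tau_t\cdot\bigl(\tau_t+\nabla\Phi(t,Y_t)\bigr)dt.
\end{align*}
Subtract them and use $\phi(Y_T)-\tau\cdot Y_T\geq-\phi^*(\tau)$. This proves that $\Phi(0,x)$ is at least the supremum.

For equality, let $dY=a\nabla\Phi(t,Y)dt+dB$ with $Y_0=x$, and take $\tau=\nabla\phi(Y_T)$. Differentiating \eqref{pde} shows that $\nabla\Phi(t,Y_t)$ is a martingale, so it equals $\tau_t$. Thus $Y$ solves the equation above, and $\phi(Y_T)-\tau\cdot Y_T=-\phi^*(\tau)$.
\end{proof}

We will use the recursion \eqref{model} in a more general setting. Let $S$ be a finite set, $G_0$ a deterministic function on $S$, and $G_1,\dots,G_n$ independent centered Gaussian processes on $S$. Take exponents $u_1,\dots,u_n\geq0$, and put $u_0=0$ and $u_{n+1}=1$. Start from $X_n=\log\sum_y\exp\sum_jG_j(y)$ and define $X_{n-1},\dots,X_0$ as in \eqref{model}. We call $X_0$ the \emph{value} of the system.

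The \emph{tilted law} $\bP$ draws the $G_j$ successively with densities $\exp u_j(X_j-X_{j-1})$, and then draws $y$ from the Gibbs measure. Its density with respect to the Gaussian law times counting measure is
\begin{equation}\label{density}
\exp\Bigl(\sum_{j=0}^nG_j(y)-\sum_{j=0}^n(u_{j+1}-u_j)X_j\Bigr).
\end{equation}
Let $\mathcal G_j=\sigma(G_1,\dots,G_j)$. We write $\bE^{(j)}$ for the expectation over two samples $y,y'$ that are conditionally independent given $\mathcal G_j$.

\begin{lemma}\label{nest}
$(i)$ Suppose that each $G_j$ is a linear combination of independent centered Gaussian processes whose coefficients depend differentiably on a parameter. If $C_j$ is the covariance of $G_1+\dots+G_j$, then
$$
\dot X_0=\frac12\bE\,\dot C_n(y,y)-\frac12\sum_{j=1}^n(u_{j+1}-u_j)\,\bE^{(j)}\dot C_j(y,y').
$$
$(ii)$ Suppose that $0<u_1\leq\dots\leq u_n\leq1$. Restricting the sum over $y$ to a nonempty subset $S'$ gives a value $X_0'\geq X_0+u_1^{-1}\log\bP(y\in S')$.
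\end{lemma}

\begin{proof}
Part $(i)$ is Guerra's computation \cite{Gue}. By the chain rule, $\dot X_0=\sum_j\bE\,\dot G_j(y)$, and $\partial X_i/\partial G_j(y')=\bP(y=y'|\mathcal G_i)$ for $j\leq i$. Gaussian integration by parts against \eqref{density} gives the formula.

For $(ii)$, let $Z_j=\exp(X_j'-X_j)\in(0,1]$. Then
$$
Z_{j-1}^{u_j}=\bE[Z_j^{u_j}|\mathcal G_{j-1}]\geq\bE[Z_j^{u_{j+1}}|\mathcal G_{j-1}].
$$
Iterating gives $Z_0^{u_1}\geq\bE Z_n=\bP(y\in S')$.
\end{proof}

We regard $[k]^r$ as the set of leaves of the $k$-ary tree of depth $r$. For two leaves, let $i(v,v')$ be the first coordinate in which they differ, with $i(v,v)=r+1$. The next lemma is proved in the appendix.

\begin{lemma}\label{ramsey}
For all $k\geq2$ and $\delta>0$ there are an integer $k'$ and a finite set of vectors $0\leq q_1\leq\dots\leq q_{r+1}=1$ with the following property. Any family of unit vectors $(x^v)_{v\in[k']^r}$ in a Hilbert space has a $k$-ary subtree of depth $r$ on which $|x^v\cdot x^{v'}-q_{i(v,v')}|\leq\delta$ for one of these vectors $q$.
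\end{lemma}

\begin{proof}[Proof of Proposition \ref{upper}]
Since $F_N$ is nondecreasing in the exponents and $\mathcal V$ is continuous in them, we may assume that all $m_l>0$. Constants $C$ depend only on the model.

\smallskip
\emph{Step 1: ordering the exponents.}
Fix a large $k$. Put $K_l=k^{r+1-l}$ for $l\leq r+1$, and $K_{r+2}=0$. Attach an independent copy of $H_l$ to each vertex of depth $l-1$. Such a vertex has $K_l$ leaves below it. Let $H_l^v$ be the copy above the leaf $v$. On configurations $y=(\sigma^v)_{v\in[k]^r}$, consider the system
$$
G_0(y)=h\sum_{v,i}\sigma_i^v,\qquad G_l(y)=\sum_vH_l^v(\sigma^v),\qquad u_l=\frac{m_l}{K_l}.
$$
For large $k$ we have $u_1<\dots<u_r<1$.

By downward induction and independence, the $l$-th term of the recursion for this system is $K_l$ times the sum of the copies of $X_l$ at the vertices of depth $l-1$. So its value is $K_1NF_N$. Its tilted law is a branching Markov chain. Each copy of $H_l$ is drawn, given its ancestors, with density $\exp m_l(X_l-X_{l-1})$, and each $\sigma^v$ is drawn from its own Gibbs measure.

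These transition kernels do not depend on $k$. Hence every $k$-ary subtree of the $k'$-ary chain has the law of the $k$-ary chain. By Lemma \ref{ramsey} and a union bound, there is a vector $q$, depending on $N$, such that
$$
S'=\bigl\{y:|\sigma^v\cdot\sigma^{v'}/N-q_{i(v,v')}|\leq\delta\mbox{ for all }v,v'\bigr\}
$$
has tilted probability at least $c(k,\delta)>0$. By Lemma \ref{nest}$(ii)$, the value of the system restricted to $S'$ is at least $K_1NF_N-O(1)$ as $N\to\infty$.

\smallskip
\emph{Step 2: a linear system.}
Put $\rho_0=0$, $\rho_l=\Xi_l'(q_l)$ and $\rho_{r+1}=T$. This sequence is nondecreasing. Let $A=\sum_l|w_l|$. For $1\leq l\leq r$, take probability measures $\nu_l^-$ on $[\rho_{l-1},\rho_l]$ and $\nu_l^+$ on $[\rho_l,\rho_{l+1}]$, and set
\begin{align}
\lambda_l&=A\nu_l^-+m_{l+1}\nu_l^+-(A+m_l)\delta_{\rho_l},\label{lam}\\
\pi_l&=\frac A{K_l}\nu_l^-+\frac{m_{l+1}}{K_{l+1}}\nu_l^+-\frac{A+m_l}{K_l}\delta_{\rho_l}.\notag
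\end{align}
Also put $\pi_0=u_1\delta_0$. For now, assume that the $\nu_l^\pm$ have finite support and that
\begin{equation}\label{atom}
\nu_l^+(\{\rho_l\})\geq\frac{A+m_l}{k\,m_{l+1}}.
\end{equation}
Then $\pi_l$ is a positive measure of mass $u_{l+1}-u_l$, and $\pi=\sum_{l=0}^r\pi_l$ is a probability measure. For $t\in[\rho_{l-1},\rho_l)$, a direct computation gives
\begin{equation}\label{cdf}
K_l\,\pi([0,t])=m_l\,\nu_{l-1}^+([0,t])+A\,\nu_l^-([0,t])=a_\lambda(t),
\end{equation}
with the conventions $\nu_0^+=\delta_0$ and $\nu_{r+1}^-=0$.

Let $(W^v)$ be Brownian motions in $\R^N$ on $[0,T]$ that branch along the tree, so that $W^v$ and $W^{v'}$ agree until time $\rho_{i(v,v')}$ and have independent increments afterwards. The linear system has Hamiltonian $G_0(y)+\sum_vW^v(T)\cdot\sigma^v$. Its increments at time $t$ are integrated with exponent $\pi([0,t])$, which takes finitely many values. By \eqref{cdf} and the induction of Step 1, its unrestricted value is $K_1NP(a_\lambda)$. Restriction to $S'$ can only lower this value.

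\smallskip
\emph{Step 3: interpolation.}
Let $\rho(u)$ be the quantile function of $\pi$, and let $l(u)=l$ for $u\in(u_l,u_{l+1})$. On $S'$, multiply the Gaussian layers of the tree system by $\sqrt s$ and those of the linear system by $\sqrt{1-s}$. Arrange all layers by increasing exponent. For almost every $u$, the total covariance of the layers with exponent at most $u$ has $s$-derivative
$$
N\sum_{v,v'}\Bigl(\Xi_{l(u)\wedge i}(R_{vv'})-(\rho(u)\wedge\rho_i)R_{vv'}\Bigr),\qquad i=i(v,v').
$$
Here $R_{vv'}$ is the overlap between leaf $v$ of the first configuration and leaf $v'$ of the second.

By \eqref{pos}, $\Xi_l(R)-tR\geq-\Xi_l^*(t)$ for $|R|\leq1$ and $t\in[0,T]$. There are $K_1(K_i-K_{i+1})$ ordered pairs with $i(v,v')=i$. So the last display is at least $-NK_1c(l(u),\rho(u))$, where
$$
c(l,t)=\sum_{i=1}^{r+1}(K_i-K_{i+1})\,\Xi^*_{l\wedge i}(t\wedge\rho_i).
$$
Put $d_l=\sum_{i=l}^r(K_i-K_{i+1})\Xi_i^*(\rho_i)$, so that $d_{r+1}=0$. Since $\Xi_i(q_i)-\rho_iq_i=-\Xi_i^*(\rho_i)$, the $s$-derivative of the total variance on $S'$ is at most $NK_1(-d_1-\theta_r(1)+CK_1\delta)$. Lemma \ref{nest}$(i)$ now yields
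\begin{equation}\label{interp}
F_N\leq P(a_\lambda)-\frac12\theta_r(1)+\frac12\int_0^1\bigl(c(l(u),\rho(u))-d_1\bigr)du+CK_1\delta+o(1),
\end{equation}
where $o(1)$ does not depend on the $\nu_l^\pm$.

By \eqref{mono}, $c(l,t)-c(l+1,t)$ is nondecreasing in $t$. Hence the monotone coupling $(l(u),\rho(u))$ has the least cost among all couplings with the same marginals. In particular,
$$
\int_0^1c(l(u),\rho(u))\,du\leq\sum_{l=0}^r\int c(l,t)\,\pi_l(dt).
$$
If $t\in[\rho_{j-1},\rho_j]$ and $l\in\{j-1,j\}$, then $c(l,t)-d_1=K_j\Xi_l^*(t)-d_j$. It follows that for $l\geq1$,
$$
\int(c(l,t)-d_1)\,\pi_l(dt)=\int\Xi_l^*\,d\lambda_l+u_ld_l-u_{l+1}d_{l+1}.
$$
For $l=0$ the integral equals $-u_1d_1$. The terms $u_ld_l$ cancel in the sum, so \eqref{interp} gives $F_N\leq\mathcal Q(\lambda)+CK_1\delta+o(1)$.

Condition \eqref{atom} can be enforced by moving mass at most $C/k$. By continuity of $\mathcal Q$, we conclude that for arbitrary probability measures $\nu_l^\pm$ on the stated intervals,
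\begin{equation}\label{local}
F_N\leq\mathcal Q(\lambda)+C/k+CK_1\delta+o(1).
\end{equation}

\smallskip
\emph{Step 4: optimization.}
We claim that the minimum of $\mathcal Q(\lambda)$ over the $\nu_l^\pm$ is at most $\mathcal V$. Fix a trial. Let $\Delta_l^-$, $\Delta_l^+$, $\Delta_l^L$ and $\Delta_l^R$ be the maxima of $J_l-J_l(\rho_l)$ over
$$
[\rho_{l-1},\rho_l],\qquad[\rho_l,\rho_{l+1}],\qquad[0,\rho_l],\qquad[\rho_l,T],
$$
respectively. By \eqref{Q}, \eqref{lam} and the minimax theorem, the minimum in question equals
$$
\sup_{\rm trials}\Bigl(e-\frac12\sum_l\bigl(w_lJ_l(\rho_l)+A\Delta_l^-+m_{l+1}\Delta_l^+\bigr)\Bigr).
$$
Since $I_l=J_l(\rho_l)+\max(\Delta_l^L,\Delta_l^R)$, it suffices to show that
\begin{equation}\label{glob}
\sum_lw_l\max(\Delta_l^L,\Delta_l^R)\leq\sum_l\bigl(A\Delta_l^-+m_{l+1}\Delta_l^+\bigr).
\end{equation}
With $\Delta_0^L=\Delta_{r+1}^R=0$, property \eqref{mono} gives
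$$
\Delta_l^R\leq\Delta_l^++\Delta_{l+1}^R,\qquad \Delta_l^L\leq\Delta_l^-+\Delta_{l-1}^L.
$$
The first inequality and summation by parts yield
$$
\sum_lw_l\Delta_l^R=\sum_lm_{l+1}(\Delta_l^R-\Delta_{l+1}^R)-m_1\Delta_1^R\leq\sum_lm_{l+1}\Delta_l^+.
$$
The second yields $0\leq\max(\Delta_l^L,\Delta_l^R)-\Delta_l^R\leq\sum_j\Delta_j^-$. By the choice of $A$, these two bounds prove \eqref{glob}, and hence the claim.

Finally, minimize in \eqref{local} and let $N\to\infty$, then $\delta\to0$, then $k\to\infty$.
\end{proof}

We turn to the lower bound. It needs two lemmas on Gaussian processes indexed by an orbit of a permutation group. Their proofs do not involve the baths, and we give them in the appendix. In both lemmas, $R=y\cdot y'/N$.

\begin{lemma}\label{orbit}
Let $S\subset\R^N$ be an orbit of a group of coordinate permutations, with $|y|^2=N\kappa\leq N$ on $S$. Let $G$ be a centered Gaussian process on $S$ with covariance $N\zeta(R)$. Assume that $\zeta$ is $C^1$ with $|\zeta'|\leq L$ on $[-\kappa,\kappa]$, and that it is convex and nondecreasing on $[0,\kappa]$.

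Let $(W_t,\mathcal H_t)$ be a Brownian motion in $\R^N$, and let $Y$ be an $S$-valued random variable on the same space. Put $T'=\zeta'(\kappa)$ and
$$
U_Y(q)=\frac1N\int_0^{\zeta'(q)}\e\bigl|\e[Y|\mathcal H_t]\bigr|^2dt-q\zeta'(q)+\zeta(q).
$$
Then for every $\beta>0$,
\begin{align*}
\frac1N\e\log\sum_{y\in S}e^{\beta G(y)}\geq{}&\frac{\beta\,\e\,Y\cdot W_{T'}+\Ent(Y|\mathcal H_{T'})}N\\
&-\frac{\beta^2}2\Bigl(\max_{[0,\kappa]}U_Y-U_Y(\kappa)\Bigr)-o(1),
\end{align*}
where $o(1)\to0$ as $N\to\infty$, uniformly for fixed $L$ and $\beta$.
\end{lemma}

\begin{lemma}\label{chaos}
Let $S\subset[-2,2]^N$ be an orbit of the group of permutations that preserve each class of a partition of $[N]$. Assume that its elements have norm at most $\sqrt N$ and sum to zero on each class. Let $G(y)=g\cdot\Psi(y)+G'(y)$, where $g$ is a standard Gaussian vector and
$$
\Psi(y)\cdot\Psi(y')=N\zeta_0(R),\qquad|\zeta_0(R)|\leq LR^2.
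$$
Here $G'$ is an independent centered Gaussian process whose covariance is a function of $R$.

Take two copies of $G$ in which the vectors $g$ have correlation $s\in[0,1)$ and the processes $G'$ are independent. Draw $y$ and $y'$ from their respective Gibbs measures at inverse temperature $\beta$. Then $\e R^2\to0$ as $N\to\infty$, uniformly for fixed $L$, $\beta$ and $s$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{lower}]
Fix a trial.

\smallskip
\emph{Step 1: the overlaps of the trial.}
For $1\leq l\leq r$, let $\rho_l$ be the smallest maximizer of $J_l$. By \eqref{mono}, this sequence is nondecreasing. We can write $\rho_l=\Xi_l'(q_l)$, where $q_l$ maximizes $U_l$. Almost everywhere,
$$
U_l'(q)=\Xi_l''(q)\bigl(\Gamma(\Xi_l'(q))-q\bigr),
$$
and $\Gamma$ is nondecreasing with values in $[0,1]$. If $\Gamma(\rho_l)\neq q_l$, a small move of $q_l$ toward $\Gamma(\rho_l)$ would therefore increase $U_l$. So $\Gamma(\rho_l)=q_l$. Set
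$$
\rho_0=0,\quad q_0=(\e\eta)^2,\qquad\rho_{r+1}=T,\quad q_{r+1}=1,\qquad\xi_{r+1}=0.
$$
Then $q_0\leq\dots\leq q_{r+1}$. We will prove that
\begin{equation}\label{goal}
\liminf_NF_N\geq e(\eta)-\frac12I_r+\frac12\sum_{l=1}^rm_l\,\xi_l(q_{l-1}).
\end{equation}

Let us check that this suffices. Since $\Gamma\leq q_l$ on $[0,\rho_l]$, we have $I_{l-1}\geq U_{l-1}(q_l)\geq I_l-\xi_l(q_l)$. By \eqref{abel}, the right-hand side of \eqref{goal} is at least
$$
e(\eta)-\frac12\sum_lw_lI_l-\frac12\max_lm_l\cdot\max_l\xi_l'(1).
$$
Split each bath into $n$ baths with covariance $\xi_l/n$ and the same exponent $m_l$. This changes neither $F_N$ nor $e-\frac12\sum w_lI_l$, and it divides the last term by $n$. So \eqref{goal}, applied to the split models, proves the proposition.

\smallskip
\emph{Step 2: bands.}
Fix a small $\varepsilon>0$. Below, $N$ is large, and the constants in $O(\cdot)$ depend on neither $\varepsilon$ nor $N$. Define finitely valued labels
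$$
L_l=\bigl(\lfloor M_{\rho_1}/\varepsilon\rfloor,\dots,\lfloor M_{\rho_l}/\varepsilon\rfloor\bigr)\quad(0\leq l\leq r),\qquad L_{r+1}=(L_r,\eta).
$$
Choose probability laws $Q_N$ on the support of $L_{r+1}$, with masses in $N^{-1}\mathbb Z$, that converge to the law of $L_{r+1}$.

A \emph{labeling of level $l$} is a vector $\ell=(\ell_i)_{i\leq N}$ whose empirical distribution is the $Q_N$-law of $L_l$. To it we associate the point
$$
x(\ell)=\bigl(\e_{Q_N}[\eta|L_l=\ell_i]\bigr)_{i\leq N}\in[-1,1]^N.
$$
At level $r+1$ this point is a spin configuration. The number $\bar q_l=|x(\ell)|^2/N$ does not depend on $\ell$, and $\bar q_l=q_l+O(\varepsilon)$.

For a labeling $\ell$ of level $l-1$, where $1\leq l\leq r+1$, define the band
$$
S(\ell)=\{x(\ell')-x(\ell):\ell'\mbox{ is a labeling of level $l$ extending }\ell\}.
$$
For large $N$, a point of $S(\ell)$ determines $\ell'$, because the different extensions of one label have different conditional means. The band is an orbit of the permutations that preserve $\ell$, and $\log|S(\ell)|=O(N\log(1/\varepsilon))$. Its elements sum to zero on each class of $\ell$. They are therefore orthogonal to $x(\ell)$ and to the points of all earlier levels.

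\smallskip
\emph{Step 3: the energy of one band.}
On $S(\ell)$, consider a Gaussian process $G$ with covariance $N\zeta(R)$, where
\begin{equation}\label{zeta}
\zeta(q)=\Xi_l(\bar q_{l-1}+q)-\Xi_l(\bar q_{l-1})-\Xi_{l-1}'(\bar q_{l-1})\,q.
\end{equation}
Such a process is constructed in Step 4. Let $y$ be a sample from its Gibbs measure, with $\beta=\varepsilon^{-1/2}$ if $l\leq r$ and $\beta=1$ if $l=r+1$. Put $E_l=\e\,\eta(B_{\rho_l}-B_{\rho_{l-1}})$. We claim that for $l\leq r$,
\begin{equation}\label{band1}
\frac1N\e G(y)\geq E_l-O\bigl(\sqrt\varepsilon\log(1/\varepsilon)\bigr),
\end{equation}
and that for $l=r+1$,
\begin{equation}\label{band2}
\frac{\e G(y)+\Ent(y|G)}N\geq E_{r+1}+\Ent(\eta|\F_T)-\frac{I_r-U_r(1)}2-O(\sqrt\varepsilon).
\end{equation}

To apply Lemma \ref{orbit}, take independent copies of the trial, the $i$-th being conditioned on $L_{l-1}=\ell_i$. Let $W$ consist of their Brownian increments on $[\rho_{l-1},\rho_l]$, continued by an independent Brownian motion. Let $\mathcal H_t$ be generated by $(W_s)_{s\leq t}$ and the copies of $\F_{(\rho_{l-1}+t)\wedge\rho_l}$.

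By the law of large numbers, the copies of $L_l$ can be turned into a labeling $\ell'$ extending $\ell$ by changing $o(N)$ entries in expectation. Put $Y=x(\ell')-x(\ell)$. In $L^2$, the vector $Y$ is within $O(\varepsilon\sqrt N)$ of the vector of copies of $M_{\rho_l}-M_{\rho_{l-1}}$. In this difference, $M_{\rho_0}$ is to be read as $\e\eta$, and $M_{\rho_{r+1}}$ as $\eta$.

Averaging over the sites removes the conditioning, up to $o(1)$. Since $T'=\rho_l-\rho_{l-1}+O(\varepsilon)$, we obtain
\begin{align*}
\frac1N\e\,Y\cdot W_{T'}&=E_l+O(\sqrt\varepsilon),\\
\frac1N\e\bigl|\e[Y|\mathcal H_t]\bigr|^2&=\Gamma\bigl((\rho_{l-1}+t)\wedge\rho_l\bigr)-q_{l-1}+O(\varepsilon),
\end{align*}
uniformly in $t$. Substituting the second estimate and \eqref{zeta} into the definition of $U_Y$ gives
$$
U_Y(q)-U_Y(\kappa)=U_l(\bar q_{l-1}+q)-U_l(q_l)+O(\varepsilon).
$$
This is at most $O(\varepsilon)$ for $l\leq r$. Together with
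$$
\beta\,\e G(y)\geq\e\log\sum_{S(\ell)}e^{\beta G}-\log|S(\ell)|,
$$
Lemma \ref{orbit} gives \eqref{band1}.

For $l=r+1$, the same difference is at most $I_r-U_r(1)+O(\varepsilon)$. Changing $o(N)$ signs in expectation changes a conditional entropy by $o(N)$, by subadditivity and concavity of the entropy. Hence $\Ent(Y|\mathcal H_{T'})\geq N\Ent(\eta|\F_T)-o(N)$, and Lemma \ref{orbit} gives \eqref{band2}.

\smallskip
\emph{Step 4: joining the bands.}
Write $H_l(x)=g_l\cdot V_l(x)$, where
$$
V_l(x)=\bigl(\beta_{l,p}N^{(1-p)/2}x^{\otimes p}\bigr)_{p\geq2},\qquad V_{r+1}=0.
$$
We use $V_l$ and its first derivatives at finitely many points only. So we may take the $g_l$ to be independent finite-dimensional standard Gaussian vectors. The subscript $<l$ denotes concatenation over the baths $1,\dots,l-1$. Fix $s\in(0,1)$.

We choose random labelings of levels $1,\dots,r+1$ in turn, and denote their points by $x_l$. The labeling of level $l$ will depend only on $g_1,\dots,g_l$ and on auxiliary randomness. Suppose that the labeling $\ell$ of level $l-1$ has been chosen, and write $x=x_{l-1}$. Let $D$ be the derivative of $V_{<l}$ at $x$, restricted to $x^\perp$. For $y\in S(\ell)$, put
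$$
\Psi(y)=V_{<l}(x+y)-V_{<l}(x)-Dy,\qquad\Psi'(y)=V_l(x+y)-V_l(x).
$$
Since the band is orthogonal to $x$, we have $\|D\|^2\leq T$ and
\begin{align*}
\Psi(y)\cdot\Psi(y')&=N\bigl(\Xi_{l-1}(\bar q_{l-1}+R)-\Xi_{l-1}(\bar q_{l-1})-\Xi_{l-1}'(\bar q_{l-1})R\bigr),\\
\Psi'(y)\cdot\Psi'(y')&=N\bigl(\xi_l(\bar q_{l-1}+R)-\xi_l(\bar q_{l-1})\bigr).
\end{align*}

The vector $g_{<l}$ is not independent of $\ell$. However, its conditional density with respect to the Gaussian law is at most the reciprocal of the probability of $\ell$. Talagrand's transportation inequality \cite{Tal96} says that the squared quadratic Wasserstein distance to the standard Gaussian law is at most twice the relative entropy. We apply it conditionally on $\ell$. Using fresh randomness, we obtain a standard Gaussian vector $\tilde g$, independent of $\ell$, such that
\begin{equation}\label{T2}
\e|g_{<l}-\tilde g|^2\leq2\Ent(\ell)\leq C_\varepsilon N.
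\end{equation}
Let $\hat g=\sqrt s\,\tilde g+\sqrt{1-s}\,g'$, where $g'$ is a fresh standard Gaussian vector, and set
$$
G(y)=\hat g\cdot\Psi(y)+g_l\cdot\Psi'(y).
$$
Given $\ell$, this process has the covariance \eqref{zeta}. Draw $y$ from its Gibbs measure as in Step 3, and put $x_l=x+y$.

We now compare $G(y)$ with the true gain in energy,
\begin{equation}\label{gain}
\sum_{j\leq l}H_j(x_l)-\sum_{j<l}H_j(x)=g_{<l}\cdot\Psi(y)+g_{<l}\cdot Dy+g_l\cdot\Psi'(y)+g_l\cdot V_l(x).
\end{equation}
The last term has mean zero. Let $\mathcal A=\sigma(\ell,g_{<l},\tilde g)$. The conditional law of $y$ given $\mathcal A$ depends only on $(\ell,\tilde g)$. So, given $\ell$, two copies of $y$ that are conditionally independent given $\mathcal A$ have the law described in Lemma \ref{chaos}. That lemma yields
$$
\e\bigl|\e[y|\mathcal A]\bigr|^2+\e\bigl|\e[\Psi(y)|\mathcal A]\bigr|^2=o(N).
$$
The operator $D$ has rank at most $N$, so \eqref{T2} also gives $\e|D^*g_{<l}|^2\leq C_\varepsilon N$. Conditioning on $\mathcal A$ and applying the Cauchy-Schwarz inequality, we find
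$$
\e\,g_{<l}\cdot Dy=o(N),\qquad\e\,(g_{<l}-\tilde g)\cdot\Psi(y)=o(N).
$$
Next, $\tilde g-\sqrt s\,\hat g$ is centered and independent of $(\ell,y)$. Hence $\e\,\tilde g\cdot\Psi(y)=\sqrt s\,\e\,\hat g\cdot\Psi(y)$. The standard bound on a Gaussian maximum gives $|\e\,\hat g\cdot\Psi(y)|\leq C_\varepsilon N$. So the expectation of \eqref{gain} is at least
$$
\e G(y)-C_\varepsilon(1-\sqrt s)N-o(N).
$$

Let $\sigma=x_{r+1}$, and let $\mathcal E$ be the expected entropy of the Gibbs measure used at the last stage. The magnetization of $\sigma$ is $\e_{Q_N}\eta$, which tends to $\e\eta$. Sum \eqref{gain} over $l$, and use \eqref{band1}, \eqref{band2} and $\sum_lE_l=\e\,\eta B_T$. We get
\begin{equation}\label{energy}
\frac1N\Bigl(\e\sum_lH_l(\sigma)+h\sum_i\sigma_i+\mathcal E\Bigr)\geq e(\eta)-\frac12I_r-\mathrm{err}.
\end{equation}
The error tends to zero when $N\to\infty$, then $s\to1$, then $\varepsilon\to0$.

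\smallskip
\emph{Step 5: the contribution of the baths.}
For a standard Gaussian vector $g$, a Lipschitz function $X$, a fixed vector $v$ and $m>0$, a shift of $g$ and Jensen's inequality give
$$
\frac1m\log\e\,e^{mX(g)}\geq\e X(g+mv)-\frac m2|v|^2.
$$
For $m=0$ the corresponding statement is an identity. Apply this successively for $l=1,\dots,r$ with $v_l=V_l(x_{l-1})$. This is legitimate because $g_l$ is independent of everything used to choose $x_0,\dots,x_{l-1}$. We obtain
$$
NF_N\geq\e X_r(g_1+m_1v_1,\dots,g_r+m_rv_r)-\frac N2\sum_lm_l\,\xi_l(\bar q_{l-1}).
$$
Every possible outcome $\sigma$ of the last stage satisfies $\sigma\cdot x_{l-1}=N\bar q_{l-1}$. Hence $v_l\cdot V_l(\sigma)=N\xi_l(\bar q_{l-1})$. Bound $X_r$ from below by the Gibbs variational principle, using the measure from which $\sigma$ was drawn. This gives
$$
NF_N\geq\e\sum_lH_l(\sigma)+h\sum_i\sigma_i+\mathcal E+\frac N2\sum_lm_l\,\xi_l(\bar q_{l-1}).
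$$
Together with \eqref{energy}, this proves \eqref{goal}.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{ramsey}]
Let $n=\lceil2/\delta\rceil$. We use the vectors $q$ with entries in $n^{-1}\mathbb Z$. Suppose that the statement fails for every $k'$. A subsequential limit of the Gram matrices of the counterexamples is the Gram matrix of unit vectors $(x^v)_{v\in\mathbb N^r}$ in a Hilbert space. To reach a contradiction, it suffices to find a $k$-ary subtree of this family on which all errors are strictly less than $\delta$.

Working from the leaves to the root, we give each vertex a vector and a list. A leaf has the list $(1)$. At an internal vertex $w$, keep an infinite sequence of children that have the same list and whose vectors converge weakly. Let $x^w$ be the weak limit. The list of $w$ consists of $\lceil n|x^w|^2\rceil/n$, followed by the common list of its children.

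Denote the list of the root by $(q_1,\dots,q_{r+1})$. It is nondecreasing, by weak lower semicontinuity of the norm. Every remaining vertex $w$ of depth $l-1$ satisfies $||x^w|^2-q_l|\leq\delta/2$.

Now select a $k$-ary subtree one vertex at a time, parents before children. By weak convergence, each new child $w'$ of $w$ can be chosen so that $x^{w'}-x^w$ has inner product at most $\delta'$ in absolute value with every vector selected earlier. Suppose that two leaves $v,v'$ have last common ancestor $w$. Expanding both vectors into $x^w$ and the increments below $w$ gives
$$
\bigl|x^v\cdot x^{v'}-|x^w|^2\bigr|\leq2(r+1)^2\delta'.
$$
A small enough $\delta'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{orbit}]
By Brownian scaling, we may take $\beta=1$. Fix $n\geq2$. Let $z_1,\dots,z_n$ be independent standard Gaussian vectors in $\R^N$. For $0\leq s\leq1$ and $0=t_0\leq t_1\leq\dots\leq t_n$, put $v_j=t_j-t_{j-1}$ and consider the system
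$$
G_j(y)=\mathbf 1_{\{j=1\}}\sqrt s\,G(y)+\sqrt{v_j}\,z_j\cdot y,\qquad u_j=\frac{j-1}n.
$$
Set
$$
f(s,t)=\frac{X_0}N-\frac{s\zeta(\kappa)+t_n\kappa}2,\qquad b_j=\bE[y|\mathcal G_j],\qquad p_j=\frac{\bE|b_j|^2}N.
$$
Then $0\leq p_1\leq\dots\leq p_n\leq\kappa$, and Lemma \ref{nest}$(i)$ gives
\begin{equation}\label{der}
\partial_{t_j}f=-\frac{p_j}{2n},\qquad\partial_sf=-\frac1{2n}\sum_j\bE^{(j)}\zeta(R).
\end{equation}
We first show that, uniformly over parameters with all $v_j\geq n^{-2}$,
\begin{equation}\label{conc}
\frac1n\sum_j\bE^{(j)}|R-p_j|\leq\frac C{\sqrt n}+o(1).
\end{equation}

By H\"older's inequality, each $X_j$ is a convex function of the underlying standard Gaussian coordinates. By \eqref{density}, the law of these coordinates given $y$ has a log-concave density with respect to the Gaussian law. Under such a law, the Brascamp-Lieb inequality \cite{BL} bounds the variance of a linear function by its squared norm. So $\operatorname{Var}(z_j\cdot y\,|\,y)\leq N$. The tilted law is invariant under the group, which is transitive on $S$. Hence $\bE[z_j\cdot y\,|\,y]$ is constant, and $\operatorname{Var}(z_j\cdot y)\leq N$.

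For $j\geq2$, integration by parts in $z_j$ gives
$$
\frac1{\sqrt{v_j}}\bE[z_j\cdot y|\mathcal G_{j-1}]=N\kappa-\frac1n\sum_{i\geq j}\bE\bigl[|b_i|^2\big|\mathcal G_{j-1}\bigr].
$$
If $j<n$, subtract the same identity for $j+1$, conditioned on $\mathcal G_{j-1}$. In all cases we find that $\bE[|b_j|^2|\mathcal G_{j-1}]$ has variance at most $4n^4N$. This random variable has mean $Np_j$ and dominates $|b_{j-1}|^2$. Therefore
\begin{equation}\label{c1}
\bE\bigl||b_{j-1}|^2/N-p_{j-1}\bigr|\leq2(p_j-p_{j-1})+o(1).
\end{equation}

Next, let $\Sigma_j=\Cov(y|\mathcal G_j)$ and $D_j=\Cov(b_j|\mathcal G_{j-1})$. View $X_j$ as a function of the field $\sum_{i\leq j}\sqrt{v_i}\,z_i$. Its gradient is $b_j$, and we call its Hessian $A_j$. Then $A_n=\Sigma_n$ and
$$
A_{j-1}=\bE[A_j|\mathcal G_{j-1}]+u_jD_j,\qquad\Sigma_{j-1}=\bE[\Sigma_j|\mathcal G_{j-1}]+D_j.
$$
Downward induction gives $u_j\Sigma_{j-1}\leq A_{j-1}$ for $j\geq2$.

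Tilting the conditional law of $z_j$ by $e^{\gamma\cdot z_j}$ amounts to shifting $z_j$ by $\gamma$ and the previous field by $\sqrt{v_j}\,\gamma$. Differentiating at $\gamma=0$ gives
$$
\Cov(z_j|\mathcal G_{j-1})=\mathrm{Id}+u_jv_jA_{j-1},\qquad\Cov(z_j,b_j|\mathcal G_{j-1})=\sqrt{v_j}\,A_{j-1}.
$$
Let $\alpha$ be the largest eigenvalue of $A_{j-1}$. The Cauchy-Schwarz inequality in the direction of its eigenvector yields $v_j\alpha^2\leq(1+u_jv_j\alpha)\tr D_j$. Hence $\alpha\leq u_j\tr D_j+\sqrt{N/v_j}$, and
$$
\bE\|\Sigma_{j-1}\|\leq N(p_j-p_{j-1})+n^2\sqrt N.
$$
For two samples that are conditionally independent given $\mathcal G_{j-1}$, the conditional variance of $y\cdot y'$ is at most $2N\|\Sigma_{j-1}\|$. It follows that
\begin{equation}\label{c2}
\bE^{(j-1)}\bigl|R-|b_{j-1}|^2/N\bigr|\leq\sqrt{2(p_j-p_{j-1})}+o(1).
\end{equation}
Sum \eqref{c1} and \eqref{c2} over $2\leq j\leq n$, and bound the term of level $n$ by $2$. This proves \eqref{conc}.

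We now follow a characteristic. By Peano's theorem, there is a solution on $[0,1]$ of
$$
\dot t_j(s)=\zeta'(\hat p_j(s)),\qquad\hat p_j(s):=p_j(1-s,t(s)),\qquad t_j(0)=j/n^2.
$$
Since $\zeta'$ is nonnegative and nondecreasing on $[0,\kappa]$, each $v_j$ is nondecreasing along this solution. So \eqref{conc} applies throughout. With $\theta(q)=q\zeta'(q)-\zeta(q)$, \eqref{der} gives
$$
\frac d{ds}f(1-s,t(s))\leq-\frac1{2n}\sum_j\theta(\hat p_j(s))+\frac C{\sqrt n}+o(1).
$$
Put $\bar t_j=\int_0^1\zeta'(\hat p_j(s))\,ds\in[0,T']$. Integrate the last inequality. By \eqref{der}, removing the shifts $j/n^2$ at both ends costs at most $1/n$. Thus
\begin{equation}\label{char}
f(1,0)\geq f(0,\bar t)+\frac1{2n}\sum_j\int_0^1\theta(\hat p_j(s))\,ds-\frac C{\sqrt n}-o(1).
\end{equation}

Let $\phi(z)=\log\sum_{y\in S}e^{z\cdot y}$, and let $a(t)=\#\{j:\bar t_j\leq t\}/n$ on $[0,T']$. Then $f(0,\bar t)=P_{\phi,0}(a)/N-T'\kappa/2$. Apply Proposition \ref{dual} with $\tau=\e[Y|\mathcal H_{T'}]$. The Gibbs variational principle gives $-\e\phi^*(\tau)\geq\Ent(Y|\mathcal H_{T'})$. With $\chi_Y(t)=N^{-1}\int_0^t\e|\tau_u|^2du$, we obtain
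$$
f(0,\bar t)\geq\frac{\e\,Y\cdot W_{T'}+\Ent(Y|\mathcal H_{T'})}N+\frac{\chi_Y(T')-T'\kappa}2-\frac1{2n}\sum_j\chi_Y(\bar t_j).
$$
The function $\chi_Y$ is convex, so by Jensen's inequality,
$$
\chi_Y(\bar t_j)-\int_0^1\theta(\hat p_j(s))\,ds\leq\int_0^1U_Y(\hat p_j(s))\,ds\leq\max U_Y.
$$
Insert these two bounds into \eqref{char} and add $\zeta(\kappa)/2$ to both sides. Since $n$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chaos}]
We follow the method of \cite{Cha}. Let $\e_s$ denote expectation at correlation $s$, and put $\psi(s,\gamma)=\e_s\exp(\gamma NR^2)$.

At $s=0$, symmetry shows that $y$ and $y'$ are independent and uniform on $S$. Given $y$, the variable $y\cdot y'$ has mean zero, and it changes by at most $16$ under a transposition of coordinates of $y'$. Expose the random permutation defining $y'$ one site at a time. Azuma's inequality then gives absolute constants $\gamma_0>0$ and $C$ with $\psi(0,\gamma_0)\leq C$.

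Let $R_{ij}$ be the overlap between the $i$-th sample of the first system and the $j$-th sample of the second. Gaussian integration by parts gives
$$
\partial_s\psi=\beta^2N\,\e_s\,e^{\gamma NR_{11}^2}\bigl(\zeta_0(R_{11})-\zeta_0(R_{12})-\zeta_0(R_{21})+\zeta_0(R_{22})\bigr).
$$
The four overlaps have the same law. Expanding the exponential and using H\"older's inequality, we get $\partial_s\psi\leq4L\beta^2\partial_\gamma\psi$ for $\gamma\geq0$. Hence $\psi(s_0,\gamma_0/2)\leq C$ for some $s_0\in(0,1)$ that depends only on $L$ and $\beta$. In particular, $\e_{s_0}R^2\leq C'/N$.

Let $f_{ij}(g)$ be the Gibbs mean of $y_iy_j$, averaged over $G'$. If $g^1,g^2$ have correlation $s$, then
$$
\e_sR^2=\frac1{N^2}\sum_{i,j}\e f_{ij}(g^1)f_{ij}(g^2)=\sum_{n\geq0}c_ns^n.
$$
The Hermite expansion shows that $c_n\geq0$ and $\sum_nc_n\leq1$. Therefore, for every $K$,
$$
\e_sR^2\leq\frac{C'}{s_0^KN}+s^K.
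$$
Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

\end{document}
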